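# Asymptotically Efficient TDOA Localization with Six Sensors in a Generic Unknown Medium

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study three-dimensional source localization from time differences of arrival (TDOA) when the propagation speed is an unknown smooth function of position, and the sensor positions and clock offsets are also unknown. First, we prove that six sensors suffice for a generic isotropic medium and a generic deployment. Among models whose TDOA map is an embedding, the unlabeled TDOA vectors of an open region determine the source positions and the speed in that region, up to an unavoidable Möbius map. With five sensors in general position, this fails locally in every real-analytic medium. Then, under a priori smoothness and conditioning bounds, we show that the reconstruction is Hölder stable with every exponent below one. Finally, we construct a bias-eliminated estimator from $N$ unknown random sources, each measured $T$ times in Gaussian noise, where $N$ may be any positive power of $T$. It recovers the speed, up to a Möbius map, at the rate $(NT)^{-1/2+\delta}$ for every $\delta>0$. Once five surveyed beacons, measured much longer than $T$, fix the Möbius map, it asymptotically attains the Cramér–Rao bound of the fully known medium and array.

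## I. Introduction

Passive localization infers the position of an emitter from the signals that reach several sensors. When the emission time is unknown, the usable quantities are the time differences of arrival (TDOA). They are the basic data of underwater acoustics, seismic monitoring and radio positioning. Converting them into a position requires a propagation model, which usually consists of a known constant speed and a calibrated array.

Estimation under that model is well understood. Chan and Ho [2] reached the Cramér–Rao lower bound (CRLB) at small noise. Zeng *et al.* [1] reached it for many measurements at any noise level. They gave an identifiability condition in terms of quadric surfaces, removed the bias of a least-squares estimate, and refined the result in a second step. In water or rock, however, the speed varies with position in an unknown way. The resulting error does not average out, so it dominates precisely in the large-sample regime of [1].

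Self-calibration methods treat finitely many unknowns, such as a constant speed [3] or sensor positions and offsets [4]. Joint estimation of the sources and a speed *function* is a classical problem of seismology [5], known for its nonuniqueness [6]. Lassas and Saksala [7] and Ivanov [8] proved that the arrival-time differences of unknown sources determine a Riemannian metric. Stability was studied in [8]–[10], and the recovery of an isotropic speed from unlabeled point sources in [11]. These theorems use a continuum of receivers.

In this paper, we ask how many sensors are needed in an unknown medium, and how much accuracy is lost. For generic media the answers are six sensors and, asymptotically, no accuracy.

Two models with the same data force the gradients of the arrival times to lie on both a sphere and a translated ellipsoid. This is the observation behind the metric reconstruction in [8], where a continuum of gradients makes the two quadrics coincide. Six points, however, lie on at least a three-parameter family of ellipsoids, so the gradients at one point cannot decide our problem. We instead regard a *pair* of indistinguishable models as a solution of ten differential equations in ten unknown functions. We prove that this system is nondegenerate unless the two models are equivalent. Its nontrivial solutions therefore depend on functions of two variables, whereas a medium is a function of three.

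The main contributions are the following.

(i) Six uncalibrated sensors determine the sources and the speed in the source region up to a Möbius map, for generic smooth media and deployments, among models whose TDOA map is an embedding (Theorem 1). Five sensors in general position fail on small regions in every analytic medium (Theorem 2).

(ii) For the same generic models, under a priori smoothness and conditioning bounds, the reconstruction is Hölder stable with every exponent below one (Theorem 3).

(iii) Under these assumptions, a bias-eliminated estimator recovers the model at almost the parametric rate (Theorem 4). With five beacons fixing the Möbius map, the location estimate is asymptotically equivalent to the maximum likelihood (ML) estimate that knows the medium and the array (Theorem 5).

Several general techniques are borrowed. Counting Taylor coefficients is a classical way to prove nonsolvability [12]. Interpolation was used to pass from linear to nonlinear stability in [13]. Our bias elimination is a generalized jackknife [14].

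**Notations:** $Df$ is the Jacobian of $f$, and $j^k\varphi(x)$ is the vector of Taylor coefficients of $\varphi$ at $x$ up to order $k$. Primes are labels and never denote derivatives. For $g,g'\in\mathbb R^2$, $[g,g']$ is their determinant. A matrix is *scalar* if it is a multiple of the identity. A *convex body* is a compact convex set with nonempty interior. A *Möbius map* is a composition of reflections in spheres and planes. The symbols $O_p$ and $o_p$ denote stochastic orders, and the constant $C$ may change from line to line.

## II. Identifiability with Six Sensors

### A. Problem formulation

Let $c$ be a smooth speed on $\mathbb R^3$, bounded between positive constants, and put $\nu=c^{-2}$. Let $\operatorname{dist}_c$ be the travel time, that is, the distance in the metric $\nu\|dx\|^2$. Sensor $i\in\{0,\dots,m\}$ has position $a_i$ and clock offset $\tau_i$. Up to the emission time, it records a source at $x$ at time

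$$u_i(x)=\tau_i+\operatorname{dist}_c(a_i,x).\tag{1}$$

The point $a_i$ and its cut locus form a closed null set. Off this set, $u_i$ is smooth and $\|\nabla u_i\|^2=\nu$. We use only this local property, so the medium between the source region and the sensors is arbitrary.

**Definition 1.** A *scene* on a connected open set $\Omega\subset\mathbb R^3$ is a smooth map $u=(u_0,\dots,u_m)$ with
$$\|\nabla u_0\|^2=\dots=\|\nabla u_m\|^2=:\nu>0.$$
Its speed is $c=\nu^{-1/2}$, and its *TDOA map* is $f=(u_1-u_0,\dots,u_m-u_0)$. The scene is *localizable* if $f$ is a smooth embedding.

Localizability says that a source could be located if the scene were known. Sources at unknown positions reveal at most the set $f(\Omega)$. If $\Phi$ is a Möbius map without a pole in $\Omega$, then $u\circ\Phi^{-1}$ is a scene with the same set. This ten-parameter ambiguity is therefore unavoidable. A few known points remove it, by the following standard fact.

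**(M)** Let $z_1,\dots,z_5$ lie on no common sphere or plane. Suppose that, for each $k$, a Möbius map sends some point within $t$ of $z_k$ to a point within $t$ of $z_k$. For small $t\ge0$, the map is then $O(t)$-close to the identity on each bounded set.

To see this, lift $x$ to $\iota(x)=(x,1,\|x\|^2/2)\in\mathbb R^5$. There is a Lorentz form with $\langle\iota(x),\iota(y)\rangle=-\|x-y\|^2/2$. A Möbius map acts as a linear isometry that sends the lift of a point to a positive multiple of the lift of its image. Comparing inner products shows that the five multipliers are $1+O(t)$. The claim follows because the $\iota(z_k)$ form a basis.

### B. Generic media and deployments

Let $m\ge5$. Suppose that two scenes satisfy $f'\circ\psi=f$ for a local diffeomorphism $\psi$. With $\beta=u_0'\circ\psi-u_0$, we have

$$u_i'\circ\psi=u_i+\beta,\qquad (\nabla u_i')\circ\psi=D\psi^{-\top}(\nabla u_i+\nabla\beta).\tag{2}$$

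Consider $w=(u_0,\dots,u_5,\psi,\beta)$, which takes values in $\mathbb R^{10}$. Write its $10\times3$ Jacobian as $Z=(p_0,\dots,p_5,A,q)$, where $p_i=\nabla u_i$, $A=D\psi$ and $q=\nabla\beta$. Define
$$h_1(p)=\tfrac12\|A^{-\top}(p+q)\|^2,\qquad h_2(p)=p^\top q-p^\top Ap,$$
and, for $s=1,2$,

$$E_s(Z)=\Big(\tfrac12\|p_i\|^2-\tfrac12\|p_0\|^2,\ \ h_s(p_i)-h_s(p_0)\Big)_{i=1}^5\in\mathbb R^{10}.\tag{3}$$

For $s=1$ we always require $\det A\ne0$. By (2), $E_1(Dw)=0$. The system $E_2$ is obtained by linearizing $E_1$ in $(\psi,\beta)$ at $(\mathrm{id},0)$, and will be used for stability.

We call $Z$ *trivial* if $q=0$ and, in addition, $A^\top A$ is scalar (for $s=1$) or $A+A^\top$ is scalar (for $s=2$). Finally, let
$$\Gamma(p_0,\dots,p_5)=\prod_{i<j<k}\det(p_i,p_j,p_k)\prod_{i<j<k<l}\det(p_j-p_i,\,p_k-p_i,\,p_l-p_i).$$
Thus $\Gamma\neq0$ means that any three of the $p_i$ are linearly independent and any four are affinely independent.

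**Lemma 1.** *Let $s\in\{1,2\}$. Suppose that $E_s(Z)=0$, $\Gamma(p_0,\dots,p_5)\ne0$, and $Z$ is nontrivial. Then there is $\xi\in\mathbb R^3$ for which the linear map*
$$\mathbb R^{10}\ni W\longmapsto dE_s(Z)[W\xi^\top]\tag{4}$$
*is invertible.*

*Proof.* The affine dependencies of the six points $p_i$ form a two-dimensional space. A basis of it gives vectors $g_0,\dots,g_5\in\mathbb R^2$, the Gale transform, such that $\sum_i\varphi(p_i)g_i=0$ for every affine function $\varphi$. We have $[g_i,g_j]\ne0$ for $i\ne j$, since otherwise a nonzero dependency would involve only the other four points.

Define linear forms in $\xi$ by
$$\ell_i=\xi^\top p_i,\qquad \ell_i'=\xi^\top(A^\top A)^{-1}(p_i+q),\qquad \ell_i''=\xi^\top\big(q-(A+A^\top)p_i\big),$$
where $\ell_i'$ is used for $s=1$ and $\ell_i''$ for $s=2$. For $s=1$, the vectors $p_i'=A^{-\top}(p_i+q)$ are distinct and have equal norms, so the forms $\ell_i'$ are nonzero. Put
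$$G=\sum_i\frac{g_i}{\ell_i},\qquad G_1=\sum_i\frac{g_i}{\ell_i'},\qquad G_2=\sum_i\frac{\ell_i''g_i}{\ell_i^2}.$$

Take $\xi$ at which no denominator vanishes, and let $W=(U_0,\dots,U_5,Y,V)$ lie in the kernel of (4). Differentiating (3) shows that there are numbers $\alpha,\alpha'$ such that, for all $i$, $\ell_iU_i=\alpha$ and
$$\ell_i'(U_i+V-Y^\top p_i')=\alpha'\quad(s=1),\qquad \ell_i''U_i+\ell_i(V-Y^\top p_i)=\alpha'\quad(s=2).$$
The expressions $V-Y^\top p_i'$ and $V-Y^\top p_i$ are affine in $p_i$. Solving for them, multiplying by $g_i$ and summing gives $\alpha'G_1=\alpha G$ for $s=1$, and $\alpha'G=\alpha G_2$ for $s=2$.

If $[G,G_s](\xi)\ne0$, then $\alpha=\alpha'=0$. Hence $U_i=0$, and then $Y=0$ and $V=0$ because the $p_i$ affinely span $\mathbb R^3$. It therefore suffices to show that $[G,G_s]\equiv0$ forces $Z$ to be trivial.

We use one elementary observation. On a two-dimensional space, a sum of nonzero multiples of reciprocals of linear forms cannot vanish identically if one of the forms is proportional to no other.

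*Case $s=1$.* Call $k$ *simple* if $\ell_k'$ is proportional to no other $\ell_j'$. We claim that $\ell_k'$ is then proportional to $\ell_k$. Let $\Pi=\{\ell_k'=0\}$.

If $\ell_k'$ is proportional to some $\ell_j$, multiply $[G,G_1]$ by $\ell_j\ell_k'$ and restrict to $\Pi$. This gives $[g_j,g_k]=0$, so $j=k$. Otherwise, multiply by $\ell_k'$ and restrict to obtain
$$\sum_{j\ne k}\frac{[g_j,g_k]}{\ell_j}=0\quad\text{on }\Pi.$$
No three of these five forms are proportional on $\Pi$, since they would have a common nonzero root. As five is odd, one of them is proportional to no other. This contradiction proves the claim.

Next we show that every index is simple. If $\ell_i'$ and $\ell_j'$ are proportional and $i\neq j$, then $p_i'=-p_j'$, that is, $p_i+p_j=-2q$. There is at most one such pair, because the $p_i$ are distinct and no four are coplanar. Suppose that $\{0,1\}$ is such a pair. Then $2,\dots,5$ are simple.

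The form $\ell_0'=-\ell_1'$ cannot be proportional to both $\ell_0$ and $\ell_1$, so we may assume that it is not proportional to $\ell_0$. Multiplying $[G,G_1]$ by $\ell_0$ gives $\sum_{j\ge1}[g_0,g_j]/\ell_j'=0$ on $\{\ell_0=0\}$. On this plane $\ell_2',\dots,\ell_5'$ are pairwise nonproportional, and $\ell_1'$ is proportional to at most one of them. This is again a contradiction. Hence $\ell_i'=\ell_i/\lambda_i$ for all $i$, with nonzero numbers $\lambda_i$.

*Case $s=2$.* Multiply $[G,G_2]$ by $\ell_j^2$ and restrict to $\{\ell_j=0\}$. This gives $\ell_j''\sum_{i\ne j}[g_i,g_j]/\ell_i=0$. The five forms $\ell_i$ are pairwise nonproportional on this plane, so $\ell_j''$ vanishes on it. Hence $\ell_j''=\lambda_j\ell_j$.

In both cases $G_s=\sum_i\lambda_ig_i/\ell_i$, and so
$$0=[G,G_s]=\sum_{i<j}\frac{[g_i,g_j](\lambda_j-\lambda_i)}{\ell_i\ell_j}.$$
Multiplying by $\ell_i\ell_j$ and letting $\xi\to p_i\times p_j$ gives $\lambda_i=\lambda_j$. Thus the affine map $(A^\top A)^{-1}(p+q)$, or $q-(A+A^\top)p$, equals a fixed multiple of $p$ at six affinely spanning points. It then does so everywhere, and $Z$ is trivial. ∎

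**Lemma 2.** *There is a nonzero polynomial $P$ on $\mathbb R^{5456}$ with the following property. Let $w$ be a smooth $\mathbb R^{10}$-valued map near $x$, with first components $u_0,\dots,u_5$ and $\nu=\|\nabla u_0\|^2$. Put*
$$\Delta(x)=P\big(j^{30}\nu(x)\big)\,\Gamma\big(\nabla u_0(x),\dots,\nabla u_5(x)\big).\tag{5}$$
*If $s\in\{1,2\}$, $j^{30}[E_s(Dw)](x)=0$ and $\Delta(x)\ne0$, then $Dw(x)$ is trivial.*

*Proof.* We may take $x=0$ and replace $w$ by its Taylor polynomial of degree 31. Let $\mathcal V_s$ be the set of polynomial maps $w$ of degree at most 31 such that $Z=Dw(0)$ satisfies the hypotheses of Lemma 1 and $j^{30}[E_s(Dw)](0)=0$. This set is semialgebraic.

For each such $w$, the determinant of (4) is a nonzero form of degree ten in $\xi$. It is therefore nonzero at some $\xi\in\{0,\dots,10\}^3$. So $\mathcal V_s$ is a finite union of the semialgebraic sets $\mathcal V_{s,\xi}$ on which (4) is invertible.

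We claim that the restriction map $w\mapsto w|_{\xi^\perp}$ has finite fibers on $\mathcal V_{s,\xi}$. Within a fiber, the Jacobians $Z$ differ by matrices $W\xi^\top$. Each is an isolated zero of $E_s$ on that affine space, by the inverse function theorem. They form a discrete semialgebraic set, which is finite.

Now suppose that $w\ne\tilde w$ lie in one fiber and have the same $Z$. Let $v$ be the lowest homogeneous part of $\tilde w-w$, of degree $r\in\{2,\dots,31\}$. The terms of degree $r-1$ in $E_s(D\tilde w)-E_s(Dw)$ give $dE_s(Z)[Dv]=0$. Since $v$ vanishes on $\xi^\perp$, we can write $v=(\xi^\top x)^k\tilde v$ with $k\ge1$ and $\tilde v|_{\xi^\perp}\not\equiv0$. Dividing by $(\xi^\top x)^{k-1}$ and restricting to $\xi^\perp$ gives $dE_s(Z)[\tilde v\xi^\top]=0$ there. This contradicts the invertibility of (4) and proves the claim.

Semialgebraic maps do not increase dimension, and those with finite fibers preserve it [15]. Hence
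$$\dim\mathcal V_s\le10\binom{33}{2}=5280<5456=\binom{33}{3}.$$
The last number is the length of the vector $j^{30}\nu(0)$. The image of $\mathcal V_1\cup\mathcal V_2$ under $w\mapsto j^{30}\nu(0)$ is thus a semialgebraic set of positive codimension. It lies in the zero set of a nonzero polynomial $P$. ∎

We fix this $P$, which does not depend on the scene. Our genericity condition is the following.

**Assumption 1.** For some $\eta>0$, the function $|\Delta|^{-\eta}$ of the true scene is locally integrable.

In particular, $\Delta\neq0$ almost everywhere. The next lemma gives the precise meaning of "generic".

**Lemma 3.** *Let $\nu_0$ be smooth on $\mathbb R^3$ and bounded between positive constants. Let $\mathcal D$ be bounded and open, and let $\chi\in C_c^\infty(\mathbb R^3)$ equal one on $\mathcal D$. For almost every polynomial $R$ of degree at most 30 with small coefficients, the medium $\nu=\nu_0+\chi R$ has the following property. For almost every $(a_0,\dots,a_5)\in\mathbb R^{18}$, the arrival times (1) satisfy Assumption 1 on $\mathcal D$ minus the sensors and their cut loci.*

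*Proof.* A sufficiently small negative power of the modulus of a nonzero real-analytic function on a connected manifold is integrable on any given compact set.

For $x\in\mathcal D$, the map $R\mapsto j^{30}\nu(x)$ is affine with determinant one. Thus $|P(j^{30}\nu(x))|^{-2\eta}$ is integrable in $(R,x)$ for small $\eta$. By Fubini's theorem, it is integrable in $x$ for almost every $R$.

Fix such an $R$. Consider the open set of $(a_0,\dots,a_5,x)$ for which $x$ is neither a sensor nor a cut point of one. The direction of $\nabla u_i(x)$ is that of $-\exp_x^{-1}(a_i)$. Hence the six directions define a submersion of this set into $(S^2)^6$, on which $\Gamma$ is analytic and not identically zero. So $|\Gamma|^{-2\eta}$ is locally integrable on this set for small $\eta$. Cover the set by countably many relatively compact boxes, and apply Fubini's theorem and the Cauchy–Schwarz inequality. ∎

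**Example 1.** Some condition on the medium is needed in Lemma 2. Let $c\equiv1$ and $u_i=p_i^\top x$, with six unit vectors satisfying $\Gamma\ne0$. They also lie on a nonspherical ellipsoid $\|A^{-\top}(p+q)\|=1$. Then $\psi=Ax$ and $\beta=q^\top x$ solve $E_1=0$ nontrivially. Thus $P$ vanishes at constant media.

### C. The minimal number of sensors

**Theorem 1 (Six sensors suffice).** *Let $m\ge5$, and let $u,u'$ be localizable scenes on $\Omega,\Omega'$. Suppose that the function $\Delta$ of $u$ is nonzero on a dense subset of $\Omega$, as it is under Assumption 1. If $f(\Omega)\subset f'(\Omega')$, then $\psi=(f')^{-1}\circ f$ is the restriction of a Möbius map. Moreover, for a constant $\tau$,*
$$u_i'\circ\psi=u_i+\tau\quad(0\le i\le m),\qquad c'\circ\psi=\|D\psi\|\,c .$$

*Proof.* Since $f$ and $f'$ are embeddings, $\psi$ is a smooth local diffeomorphism. By (2), $E_1(Dw)\equiv0$. Lemma 2 shows that $Dw$ is trivial on a dense set, and hence everywhere. So $\beta$ is constant and $\psi$ is conformal. By Liouville's theorem, a conformal map on a connected open subset of $\mathbb R^3$ is a Möbius map. The two identities follow from (2). ∎

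No genericity is required of the competing scene $u'$. If surveyed sensors lie inside the source region, the ambiguity disappears. The next statement also allows cut loci.

**Corollary 1.** *Let $\mathcal D$ be a bounded connected open set containing six sensors that lie on no common sphere or plane. Let $u,u'$ be the arrival times (1) at these sensors for two speeds $c,c'$ and arbitrary clock offsets. Suppose that $f,f'$ are bi-Lipschitz on $\mathcal D$, and that the function $\Delta$ of $u$ is defined and nonzero on a dense subset of $\mathcal D$. If $f(\mathcal D)=f'(\mathcal D)$, then $f=f'$ and $c=c'$ on $\mathcal D$.*

*Proof.* The map $\psi=(f')^{-1}\circ f$ is a bi-Lipschitz homeomorphism of $\mathcal D$, so it and its inverse preserve null sets. Hence, on an open set of full measure, $u$ is smooth near $x$ and $u'$ is smooth near $\psi(x)$. On this set $\psi$ is smooth, and $Dw$ is trivial as in Theorem 1.

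The locally Lipschitz function $\beta$ is therefore constant. A bi-Lipschitz homeomorphism of a domain in $\mathbb R^3$ whose derivative is conformal almost everywhere is a Möbius map [16]. Since $a_i$ is the unique minimizer of both $u_i$ and $u_i'$, we have $\psi(a_i)=a_i$. Five of the sensors lie on no common sphere or plane, so $\psi$ is the identity by (M). ∎

**Theorem 2 (Five sensors do not suffice).** *Let $m=4$, and let $u$ be a real-analytic scene. Suppose that the five vectors $\nabla u_i(x_0)$ are pairwise nonparallel and affinely span $\mathbb R^3$. Then there are a neighborhood $U$ of $x_0$, a diffeomorphism $\psi$ of $U$ onto its image that is not a Möbius map, and a localizable analytic scene $u'$ on $\psi(U)$ with $f'\circ\psi=f$. Both local scenes can be realized as arrival times (1) of point sensors in smooth media.*

*Proof.* We solve the four equations $h_1(\nabla u_i)=h_1(\nabla u_0)$ for the four unknown functions $(\psi,\beta)$.

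Let $p_i=\nabla u_i(x_0)$, and let $(g_i)\in\mathbb R^5$ be a nonzero affine dependency of these points. The forms $\ell_i=\xi^\top p_i$ are pairwise nonproportional, so we can choose $\xi$ with all $\ell_i\ne0$ and $\sum_ig_i/\ell_i\ne0$.

At $(A,q)=(I,0)$, a variation $(Y\xi^\top,V\xi)$ preserves the equations to first order only if $\ell_i(V-Y^\top p_i)=\alpha$ for some $\alpha$ and all $i$. Then $\alpha\sum_ig_i/\ell_i=0$, so $\alpha$, $Y$ and $V$ vanish. Thus $\xi$ is noncharacteristic at $(I,0)$ and at all nearby $(A,q)$.

It follows that the solutions $(A,q)$ of the four equations at $x_0$ form an eight-dimensional manifold near $(I,0)$. The trivial solutions form a four-dimensional one. Choose a nearby nontrivial solution. Its matrix $A$ is not conformal, because otherwise $q\ne0$ and $q^\top p_i$ would not depend on $i$.

By the implicit function theorem, the equations can be solved analytically for the $\xi$-derivatives of $(\psi,\beta)$ near these values. On the plane $x_0+\xi^\perp$, prescribe $\psi=x_0+A(x-x_0)$ and $\beta=q^\top(x-x_0)$. The Cauchy–Kovalevskaya theorem gives an analytic solution with $D\psi(x_0)=A$. Put $u_i'=(u_i+\beta)\circ\psi^{-1}$. This is a scene with $f'\circ\psi=f$. It is localizable for small $U$, since $Df(x_0)$ has rank three. The realization by point sensors is given in the Appendix. ∎

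## III. Stability of the Reconstruction

From now on $m\ge5$. Let $\mathcal X$ be a known convex body, and let $\mathcal X_0$ be a known compact subset of its interior. The sources occupy a convex body $K\subset\mathcal X_0$, which need not be known.

**Assumption 2.** The true scene belongs to the class $\mathcal C$ of scenes that are smooth on $\mathcal X$ and satisfy
$$\|u\|_{C^r(\mathcal X)}\le C_r\ \ (r\ge0),\qquad \nu\ge\kappa,\qquad\|f(x)-f(y)\|\ge\kappa\|x-y\|\ \ (x,y\in\mathcal X).$$
Here $\kappa>0$ and the $C_r$ are known but arbitrary constants.

Every scene that is localizable on a neighborhood of $\mathcal X$ lies in such a class. The class is compact in $C^\infty(\mathcal X)$.

We repeatedly use the Gagliardo–Nirenberg inequality in the following form. Suppose that a family of functions is bounded in every $C^r$ norm on a convex body, or on a fixed diffeomorphic image of one. Then, for every $r$ and $\delta>0$, its members satisfy

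$$\|\varphi\|_{C^r}\le C\|\varphi\|_{L^2}^{1-\delta}.\tag{6}$$

We next define the ML localization map of a scene $u'\in\mathcal C$. Suppose that $\operatorname{dist}(y,f'(\mathcal X_0))\le\rho$. Then all $x$ with $\|y-f'(x)\|\le2\rho$ lie in one ball of radius $3\rho/\kappa$ centered in $\mathcal X_0$. Fix $\rho>0$ so small that these balls lie in a fixed compact subset of the interior of $\mathcal X$, and the Hessian of $\|y-f'(\cdot)\|^2$ is at least $\kappa^2I$ on them.

This function then has a unique minimizer $\pi'(y)$ in $\mathcal X$. By the implicit function theorem, $\pi'$ is smooth, with derivative bounds that are uniform over $\mathcal C$. Strong convexity gives

$$\|x-\pi'(y)\|\le C\|Df'(x)^\top(y-f'(x))\|\quad\text{if }\|y-f'(x)\|\le2\rho.\tag{7}$$

Write $\pi$ for the localization map of the true scene, and let
$$\mathcal T=\{f(x)+n:\ x\in K,\ Df(x)^\top n=0,\ \|n\|\le\rho/8\}.$$
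By (7), $\pi(f(x)+n)=x$ on $\mathcal T$. The set $\mathcal T$ is a neighborhood of $f(\operatorname{int}K)$, and it is diffeomorphic to the product of $K$ and a ball.

Call $u'\in\mathcal C$ *admissible* if every point of $f(K)$ is within $3\rho/4$ of $f'(\mathcal X_0)$. For such a scene, define on $K$
$$\psi=\pi'\circ f,\qquad e=f-f'\circ\psi,\qquad \varepsilon=\sup_K\|e\|=\sup_{x\in K}\operatorname{dist}(f(x),f'(\mathcal X)).$$
The functions $\psi$ and $e$ are uniformly bounded in every $C^r(K)$. Moreover,

$$\|\pi'(y)-\psi(\pi(y))\|\le C\|e\|_{C^1(K)},\qquad y\in\mathcal T.\tag{8}$$

To check (8), we may assume $\|De\|\le\kappa/2$, since the left side is bounded. The identity $Df'(\psi)D\psi=Df-De$ then bounds $D\psi^{-1}$. For $y=f(x)+n$, it also gives $D\psi^\top Df'(\psi)^\top n=-De^\top n$. Since $y-f'(\psi(x))=n+e(x)$, inequality (7) at $\psi(x)$ yields (8).

We measure the error of $u'$ by
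$$\operatorname{err}(u')=\inf_{\Phi,\tau}\Big\{\max_i\|u_i'\circ\Phi-u_i-\tau\|_{C^1(K)}+\sup_{y\in\mathcal T}\|\Phi^{-1}(\pi'(y))-\pi(y)\|\Big\},$$
where $\tau\in\mathbb R$ and $\Phi$ ranges over Möbius maps with $\Phi(K)\subset\mathcal X$. The first term controls the speed, because $1/c=\|\nabla u_0\|$. The second compares the two localization maps on noisy inputs.

**Theorem 3 (Almost Lipschitz stability).** *Under Assumptions 1 and 2, for every $\delta>0$ there are $C,\varepsilon_0>0$, depending also on the true scene, such that every admissible $u'$ with $\varepsilon\le\varepsilon_0$ satisfies*
$$\operatorname{err}(u')\le C\varepsilon^{1-\delta}.$$

*Proof.* **Step 1: a linear estimate.** For a smooth vector field $X$ and a smooth function $B$ on $K$, let $\mathcal L(X,B)$ consist of the five $h_2$-components of $E_2(Dw)$, where $w=(u_0,\dots,u_5,X,B)$. The other five components vanish, because $u$ is a scene. Let $\mathcal N(X,B)$ consist of $\nabla B$ and the trace-free part of $DX+DX^\top$. Both operators are linear. We claim that, for some $\gamma\in(0,1)$,

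$$\|\mathcal N(X,B)\|_{C^0}\le C\,\|\mathcal L(X,B)\|_{C^{30}}^{\gamma}\,\|(X,B)\|_{C^{32}}^{1-\gamma}.\tag{9}$$

By homogeneity, assume $\|(X,B)\|_{C^{32}}=1$. The vectors $j^{31}w(x)$, $x\in K$, then lie in a fixed closed ball. On this ball, $\varphi_1=|\Delta|\,\|\mathcal N\|$ and $\varphi_2=\|j^{30}[E_2(Dw)]\|$ are continuous semialgebraic functions. By Lemma 2, $\varphi_1$ vanishes wherever $\varphi_2$ does.

For such a pair, the Łojasiewicz inequality [15, Cor. 2.6.7] gives $\varphi_1\le C\varphi_2^{\gamma_0}$ with $\gamma_0\in(0,1]$. By Assumption 1,
$$\int_K\|\mathcal N\|^\eta\le C\|\mathcal L\|_{C^{30}}^{\gamma_0\eta}\int_K|\Delta|^{-\eta}\le C\|\mathcal L\|_{C^{30}}^{\gamma_0\eta}.$$
The function $\mathcal N$ is uniformly bounded and Lipschitz on the convex body $K$. Hence $\|\mathcal N\|_{C^0}^{\eta+3}\le C\int_K\|\mathcal N\|^\eta$, which proves (9).

**Step 2: compactness.** It suffices to show that every sequence of admissible scenes with $\varepsilon\to0$ has a subsequence along which $\operatorname{err}(u')=O(\varepsilon^{1-\delta})$. We suppress the sequence index.

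Pass to a subsequence on which $u'$ and $\psi$ converge in $C^\infty$. The limits satisfy $f'\circ\psi=f$, and the limit of $\psi$ takes values in the interior of $\mathcal X$. By Theorem 1, this limit is a Möbius map $\Phi_\infty$, and $\beta=u_0'\circ\psi-u_0$ converges to a constant. The pole of $\Phi_\infty$ lies outside $K$, because $\psi$ is bounded.

We can choose Möbius maps $\Phi\to\Phi_\infty$ such that
$$X=\Phi^{-1}\circ\psi-\mathrm{id}$$
is orthogonal in $L^2(K)$ to the ten-dimensional space of infinitesimal Möbius maps. This follows from the implicit function theorem, since at the limit the variations of $\Phi$ change $X$ by exactly the elements of that space. Let $\tau$ be the mean of $\beta$ on $K$, and put $B=\beta-\tau$. Then $(X,B)\to0$ in $C^\infty(K)$. Write $z=\|(X,B)\|_{C^{32}}$.

**Step 3: absorbing the nonlinear terms.** The maps $u'\circ\Phi$ are scenes on a fixed neighborhood of $K$, with uniformly bounded derivatives. With $e_0=0$, they satisfy

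$$(u_i'\circ\Phi)\circ(\mathrm{id}+X)=u_i+\tau+B-e_i.\tag{10}$$

Thus $\|(I+DX)^{-\top}(\nabla u_i+\nabla B-\nabla e_i)\|^2$ does not depend on $i$. Expanding to first order and applying (6) gives, for any $\delta'>0$,
$$\|\mathcal L(X,B)\|_{C^{30}}\le C(\|e\|_{C^{31}}+z^2)\le C(\varepsilon^{1-\delta'}+z^2).$$

We now use the conformal Korn inequality [17]. On a bounded Lipschitz domain in $\mathbb R^3$, it bounds the $L^2$ norm of a field orthogonal to the infinitesimal Möbius maps by a constant times the $L^2$ norm of its trace-free symmetric derivative. Together with the Poincaré inequality, (6) and (9), it gives
$$z^{1+\delta'}\le C\|(X,B)\|_{L^2}\le C\|\mathcal N\|_{C^0}\le C(\varepsilon^{1-\delta'}+z^2)^\gamma z^{1-\gamma}.$$
Hence $z^{1+\delta'/\gamma}\le C(\varepsilon^{1-\delta'}+z^2)$. For $\delta'<\gamma$, the last term is absorbed as $z\to0$. Taking $\delta'$ small yields $z+\|e\|_{C^1}\le C\varepsilon^{1-\delta}$.

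Equation (10) now bounds the first term of $\operatorname{err}(u')$. Inequality (8) bounds the second, because $\Phi^{-1}\circ\psi=\mathrm{id}+X$ and the maps $\Phi^{-1}$ are uniformly Lipschitz near $\Phi_\infty(K)$. ∎

## IV. Bias Elimination and a Two-Step Estimator

As in the fixed-sensor regime of [1], each source is measured repeatedly. The first step estimates the scene from sources at unknown positions. The second step localizes with the estimated scene.

### A. Calibration from unknown sources

**Assumption 3.** We observe
$$d_{j,t}=f(x_j)+r_{j,t},\qquad j=1,\dots,N,\quad t=1,\dots,T.$$
The unknown positions $x_j$ are i.i.d. on $K$, with an unknown density bounded away from zero. The noises $r_{j,t}$ are i.i.d. centered Gaussian vectors with covariance $\sigma^2I_m$, independent of the positions. The level $\sigma>0$ is fixed and unknown. We let $T\to\infty$ with $T^{1/b}\le N\le T^b$, for an arbitrary known $b\ge1$.

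The natural criterion is the squared distance from the averaged measurements to $f'(\mathcal X)$. Noise adds terms of order $T^{-1},T^{-2},\dots$ to its expectation. We remove them by extrapolation, which does not require $\sigma$.

Fix an integer $L\ge b+1$. For $l=1,\dots,L$, let $T_l=\lfloor T/l\rfloor$, and let $\bar d_{j,l}$ be the mean of the first $T_l$ measurements of source $j$. For large $T$, the Lagrange weights $\omega_l=\prod_{k\ne l}T_l/(T_l-T_k)$ are bounded and satisfy

$$\sum_l\omega_l=1,\qquad\sum_l\omega_lT_l^{-k}=0\quad(1\le k<L).\tag{11}$$

Let $\hat u$ be a measurable minimizer of

$$Q(u')=\frac1N\sum_{j=1}^N\sum_{l=1}^L\omega_l\operatorname{dist}^2\big(\bar d_{j,l},f'(\mathcal X)\big)\tag{12}$$

over the scenes $u'\in\mathcal C$ with $\operatorname{dist}(\bar d_{j,l},f'(\mathcal X_0))\le\rho/4$ for all $j,l$. This set is compact and $Q$ is continuous. If the set is empty, take any $\hat u\in\mathcal C$.

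**Theorem 4 (Almost parametric rate).** *Under Assumptions 1–3, for every $\delta>0$,*
$$\operatorname{err}(\hat u)=O_p\big((NT)^{-1/2+\delta}\big).$$

*Proof.* Let $\bar r_{j,l}=\bar d_{j,l}-f(x_j)$. With probability tending to one, all $\|\bar r_{j,l}\|\le\rho/4$ and the points $f(x_j)$ are $\rho/4$-dense in $f(K)$. We work on this event. The true scene is then feasible in (12), and $\hat u$ is admissible. Let $e$ and $\varepsilon$ refer to $\hat u$, and put
$$F(y)=\operatorname{dist}^2(y,\hat f(\mathcal X))-\operatorname{dist}^2(y,f(\mathcal X)).$$
Then $F(f(x))=\|e(x)\|^2$ on $K$. For $y=f(x)+n\in\mathcal T$, (8) gives $y-\hat f(\hat\pi(y))=n+O(\|e\|_{C^1})$. Hence $|F|\le C\|e\|_{C^1}$ on $\mathcal T$. By (6), for any $\delta'>0$,

$$\|F\|_{C^{2L+1}(\mathcal T)}\le C\varepsilon^{1-\delta'},\qquad \|e\|_{C^2(K)}^2\le C\varepsilon^{2-\delta'},\qquad \varepsilon^{2+\delta'}\le C\|e\|_{L^2(K)}^2.\tag{13}$$

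The derivatives of $F$ are uniformly bounded on the segments from $f(x_j)$ to $\bar d_{j,l}$. For a multi-index $\alpha$, put $\zeta_{j,\alpha}=\sum_l\omega_l\bar r_{j,l}^{\,\alpha}/\alpha!$. Taylor's formula gives

$$0\ge Q(\hat u)-Q(u)=\frac1N\sum_j\|e(x_j)\|^2+\sum_{1\le|\alpha|<2L}\frac1N\sum_j\partial^\alpha F(f(x_j))\,\zeta_{j,\alpha}+O_p(T^{-L}).\tag{14}$$

Each $\zeta_{j,\alpha}$ in (14) has mean zero, by symmetry for odd $|\alpha|$ and by (11) for even $|\alpha|$. Its variance is $O(1/T)$.

Point evaluations are uniformly bounded functionals on the Hilbert space $H^2(K)$. Representing them by vectors of that space and computing second moments gives
$$\sup_{\|\varphi\|_{H^2}\le1}\Big|\frac1N\sum_j\varphi(x_j)\zeta_{j,\alpha}\Big|=O_p\big((NT)^{-1/2}\big),$$
$$\sup_{\|\varphi\|_{H^2}\le1}\Big|\frac1N\sum_j\varphi(x_j)-\mathbb E\varphi(x_1)\Big|=O_p(N^{-1/2}).$$
These bounds are uniform, so they apply to the random functions $(\partial^\alpha F)\circ f$ and $\|e\|^2$. Combining them with (13), (14) and the lower bound on the density yields
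$$\varepsilon^{2+\delta'}\le\varepsilon^{2-\delta'}O_p(N^{-1/2})+\varepsilon^{1-\delta'}O_p\big((NT)^{-1/2}\big)+O_p(T^{-L}).$$
One of the three terms is at least a third of the left side. Therefore
$$\varepsilon=O_p\Big(N^{-1/(4\delta')}+(NT)^{-1/(2+4\delta')}+T^{-L/(2+\delta')}\Big).$$
We have $NT\le N^{b+1}$ and $NT\le T^L$. Since $\delta'$ is arbitrary, $\varepsilon=O_p((NT)^{-1/2+\delta})$ for every $\delta>0$. Theorem 3 completes the proof. ∎

### B. Asymptotically efficient localization

Let $x^o\in\operatorname{int}K$ be the source of interest, and let $\bar d$ be the mean of $T$ measurements of it, with the noise of Assumption 3. An observer who knows the medium, the sensors and the clocks has the ML estimate $\hat x^{\rm ML}=\pi(\bar d)$. For this observer, the CRLB matrix is $\sigma^2M(x^o)^{-1}/T$, where $M=Df^\top Df$.

Absolute coordinates require fixing the Möbius map.

**Assumption 4.** Five beacons have known positions $z_1,\dots,z_5\in\operatorname{int}K$, which lie on no common sphere or plane. Each is measured $T_{\rm b}$ times with the noise of Assumption 3, and $T_{\rm b}/T\to\infty$.

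The ratio may diverge arbitrarily slowly, so the beacons can be a vanishing fraction of the data. Let $\bar y_k$ be the mean measurement of beacon $k$.

**Algorithm 1. Two-step estimator in an unknown medium**

*Input:* the measurements $d_{j,t}$, the beacon data $(z_k,\bar y_k)$, and $\bar d$.

1. Compute $\hat u$ from (12), together with its localization map $\hat\pi$.
2. Choose a Möbius map $\Psi$ that minimizes $\max_k\|\Psi(\hat\pi(\bar y_k))-z_k\|$ to within $1/T$, and return $\hat x=\Psi(\hat\pi(\bar d))$.

If a step is undefined, return any fixed point. The proof below shows that this has probability tending to zero.

**Theorem 5 (Asymptotic efficiency).** *Let $m\ge5$. Under Assumptions 1–4,*
$$\hat x-\hat x^{\rm ML}=o_p(T^{-1/2}).$$
*Consequently, $\sqrt T(\hat x-x^o)$ converges in distribution to a centered Gaussian vector with covariance $\sigma^2M(x^o)^{-1}$.*

*Proof.* Since $N\ge T^{1/b}$, Theorem 4 with small $\delta$ gives Möbius maps $\Phi$ with
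$$\sup_{y\in\mathcal T}\|\Phi^{-1}(\hat\pi(y))-\pi(y)\|=o_p(T^{-1/2}).$$
With probability tending to one, $\bar d$ and all $\bar y_k$ lie in $\mathcal T$. Also, $\pi(\bar y_k)=z_k+O_p(T_{\rm b}^{-1/2})$. Hence $\Phi^{-1}(\hat\pi(\bar y_k))=z_k+o_p(T^{-1/2})$.

The map $\Phi^{-1}$ competes in Line 2, so the same estimate holds for $\Psi(\hat\pi(\bar y_k))$. By (M), $\Psi\circ\Phi$ is $o_p(T^{-1/2})$-close to the identity on bounded sets. Therefore
$$\hat x=(\Psi\circ\Phi)\big(\Phi^{-1}(\hat\pi(\bar d))\big)=\pi(\bar d)+o_p(T^{-1/2}).$$
Differentiating the identity $Df(\pi(y))^\top(y-f(\pi(y)))=0$ at $y=f(x^o)$ gives $D\pi=M^{-1}Df^\top$ there. The limit law follows by the delta method. ∎

**Remark.** The proofs of Theorems 1 and 3–5 use $\Delta$ only through Lemma 2 and Assumption 1. They therefore extend to exceptional media, such as a constant speed, at the cost of more sensors. For $m\ge8$, impose (3) for $i\le8$, and let $\Delta$ be the Gram determinant of the vectors of monomials of degree at most two at $\nabla u_0,\dots,\nabla u_8$. This is the quadric rank test of [1], applied to gradients. Where $\Delta\ne0$, only one quadric contains these points, so the conclusion of Lemma 2 is immediate. The submersion argument in Lemma 3 gives Assumption 1 for almost every deployment.

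## V. Conclusion

We have shown that six uncalibrated sensors determine a generic smooth isotropic medium in the source region, together with the sources, up to a Möbius map and among localizable scenes. With five sensors, local uniqueness fails in analytic media. Under a priori smoothness and conditioning bounds, the reconstruction is almost Lipschitz stable. With five beacons, and a number of unknown sources that grows like any positive power of $T$, a source is located with the same asymptotic accuracy as in a fully known medium.

The results have four limitations. The polynomial $P$ is not explicit, and the constants depend on the true scene. The statistical theorems exclude sensors and cut loci from $\mathcal X$. We do not decide whether six point sensors suffice when the true speed is exactly constant. Finally, (12) is an infinite-dimensional nonconvex problem, and we make no claim about the cost of solving it.

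## Appendix: Realization by Point Sensors

We complete the proof of Theorem 2. We show that a scene with distinct gradients at $x_0$ agrees, near $x_0$, with the arrival times (1) of some smooth medium.

Take a small ball $\mathcal B$ about $x_0$ whose closure lies in $\Omega$. Extend $\nu$ from $\mathcal B$ to a smooth function on $\mathbb R^3$, bounded between positive constants. In this appendix, gradients, norms and angles refer to the metric $\nu\|dx\|^2$.

Let $\gamma_i$ be a short integral curve of $\operatorname{grad}u_i$ that ends at $x_0$, and let $a_i$ be its starting point. These curves are geodesics and meet only at $x_0$. Choose small disjoint geodesic balls $\mathcal B_i$ about the $a_i$, with closures inside $\mathcal B$ that avoid $x_0$ and the other curves. Let $\varrho_i$ be the distance from $a_i$. Then $\operatorname{grad}\varrho_i=\operatorname{grad}u_i$ along $\gamma_i\cap\mathcal B_i\setminus\{a_i\}$.

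Choose a smooth nonincreasing function $\chi$ with values in $[0,1]$, equal to one near zero, such that $\chi(\varrho_i)$ has compact support in $\mathcal B_i$ and $\chi(1-\chi)\le C_*|\dot\chi|$. For instance, on the transition interval $(t_1,t_2)$ take
$$\chi(t)=\Big(1+\exp\Big(\frac1{t_2-t}-\frac1{t-t_1}\Big)\Big)^{-1}.$$
Choose $\tau_i$ so that $u_i-\varrho_i-\tau_i\ge C_*$ on $\mathcal B_i$, and put
$$\tilde u_i=(1-\chi(\varrho_i))\,u_i+\chi(\varrho_i)(\varrho_i+\tau_i).$$
Then
$$\operatorname{grad}\tilde u_i=(1-\chi)\operatorname{grad}u_i+(\chi+k)\operatorname{grad}\varrho_i,\qquad k=|\dot\chi|(u_i-\varrho_i-\tau_i)\ge\chi(1-\chi).$$
Where the two unit gradients make an angle of at most $60^\circ$, the squared norm of this vector is at least $1-\chi(1-\chi)+k\ge1$. Where $\chi\in\{0,1\}$, its norm is one.

A partition of unity therefore gives a smooth function $\lambda_i\ge\max(1,\|\operatorname{grad}\tilde u_i\|)$ that equals $\|\operatorname{grad}\tilde u_i\|$ near $\gamma_i\setminus\{a_i\}$ and equals one outside a compact subset of $\mathcal B_i\setminus\{a_i\}$. Let $\lambda$ be the product of the $\lambda_i$ and one further smooth factor. This factor is at least one, is large on a thin shell about $\partial\mathcal B$, and equals one outside a slightly thicker shell that avoids all $\gamma_i$ and $\mathcal B_i$.

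Consider the medium $\lambda^2\nu$. Every path in $\mathcal B$ from $a_i$ to $x$ takes time at least $\tilde u_i(x)-\tau_i$. For $x$ near $x_0$, the backward gradient line of $\tilde u_i$ stays near $\gamma_i$ and finally runs radially into $a_i$. It takes exactly this time. Paths that leave $\mathcal B$ take longer if the factor on the shell is large enough. Hence, near $x_0$, the travel time from $a_i$ is $\tilde u_i-\tau_i=u_i-\tau_i$. ∎
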